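\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textit{Corollary}}
\newtheorem{proposition}{\textit{Proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xO}{\mathcal{O}}
\newcommand{\R}{\mathfrak{R}}

\begin{document}
\title{A Short Regret Analysis of Decentralized Learning for Opportunistic Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secondary users who share channels of unknown quality, and who cannot communicate, face a decentralized multi-armed bandit problem. Gai and Krishnamachari gave policies for prioritized access (DLP) and fair access (DLF), both built on a rule SL($K$) for learning the arm with the $K$-th largest mean. We give a short proof of their main theorem, which bounds the number of wrong plays of SL($K$). The proof rests on one observation: if every confidence interval contains its own mean, then the interval of the played arm also contains the $K$-th largest mean. It needs no case analysis, lets $K$ change over time, and lowers the additive constant from $1+2\pi^2/3$ to $1+1/N$ for $N$ arms. Their uniform regret bounds for DLP and DLF follow at once. We also prove their $O(M(N-M)\ln n)$ bound for DLF with $M<N$ users at large times $n$. The explicit condition on $n$ attached to that bound is insufficient, as we show by example, and we supply a valid one.
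\end{abstract}

\section{Introduction}\label{sec:intro}

In opportunistic spectrum access, $M$ secondary users repeatedly choose among $N\ge M$ channels whose mean throughputs they do not know. A user sees only the channel it tries, and users who try the same channel interfere. The aim is to settle on the $M$ best channels, one user to each, without exchanging messages.

With one user this is the multi-armed bandit problem of Lai and Robbins~\cite{LR}. Performance is measured by \emph{regret}, the expected reward lost through not knowing the means. The UCB1 policy of Auer \emph{et al.}~\cite{Auer} has logarithmic regret at every horizon. Decentralized policies for several users were developed by Liu and Zhao~\cite{LZ} and by Anandkumar \emph{et al.}~\cite{AMTS}.

Gai and Krishnamachari~\cite{GK} extended UCB1 to a policy SL($K$) that aims at the $K$-th best arm. Their main result~\cite[Theorem~1]{GK}, from which their regret bounds are derived, is that an arm whose mean is at distance $\Delta>0$ from the $K$-th largest is played at most
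\begin{equation}\label{eq:GK}
\frac{8\ln n}{\Delta^2}+c,\qquad c=1+\frac{2\pi^2}{3},
\end{equation}
times in expectation during $n$ slots.\footnote{The statement in~\cite{GK} prints $\Delta$, while its proof and its use in Theorem~2 there have $\Delta^2$. The square is necessary. For $K=1$ and Bernoulli means $1/2$ and $1/2-\Delta$, the lower bound of~\cite{LR} forces the coefficient of $\ln n$ to be at least $1/\mathrm{kl}(1/2-\Delta,1/2)\ge 1/(4\Delta^2)$.}
Their proof treats arms above and below the target separately, and divides the first case according to whether the $K$ best arms have been identified. Each branch finds a rival arm, compares its index with that of the played arm through three events, and ends in a triple sum. The computation is then repeated for rotating ranks. Prasad \emph{et al.}~\cite{PJM} later imported the resulting bound to study age of information, and Chen \emph{et al.}~\cite{Chen} obtained a bound of the same form for communicating users. We know of no earlier simplification. Our comparisons and corrections concern the arXiv text~\cite{GK}; we have not checked them against the journal version~\cite{GK14}.

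In this paper we compare the played arm directly with the \emph{number} $\theta_K$, the $K$-th largest mean. Its confidence interval contains that number, so a wrong arm is played only while its interval is wide. The cases, the three-event comparisons and the triple sums disappear, and rotating ranks need no second argument. We obtain Theorems~1--4 and Corollary~1 of~\cite{GK} for the same policies, under the same hypotheses, with smaller constants. The remaining result, Theorem~5 of~\cite{GK}, is false as stated. We prove its inequality for $N>M$ beyond a corrected threshold on $n$, and show that neither change can be omitted.

The ingredients have precedents. Separating the slots in which all confidence intervals are valid is a textbook device~\cite{LS}. Our observation is a close relative of a fact in the theory of selection from uncertain data, which goes back to Kahan~\cite{Kahan} and Feder \emph{et al.}~\cite{Feder}: some input interval contains every possible value of the $K$-th order statistic (see Erlebach \emph{et al.}~\cite{EHL}). Zhu \emph{et al.}~\cite{ZKN} use confidence intervals for an order statistic in a bandit identification problem. What we add is that SL($K$) always selects such an interval, and that this suffices for its analysis.

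Section~\ref{sec:formulation} fixes the model. Section~\ref{sec:kth} proves the main theorem. Sections~\ref{sec:DLP} and~\ref{sec:DLF} apply it to prioritized and fair access. Section~\ref{sec:examples} contains the counterexamples, on which no upper bound depends, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}

The reward vectors $(X_1(t),\dots,X_N(t))\in[0,1]^N$ are i.i.d.\ over the slots $t=1,2,\dots$, and their coordinates may be dependent. For the analysis we label the arms so that the means $\theta_i=\E X_i(t)$ satisfy
\[
\theta_1\ge\theta_2\ge\dots\ge\theta_N,
\]
and we put $\Delta_{i,j}=|\theta_i-\theta_j|$. As in~\cite{GK}, the means may coincide in the single-user problem and are distinct in the multi-user problems.

In each slot, every user chooses an arm on the basis of its own past and observes the value of that arm, collision or not. An arm chosen by exactly one user pays its value. An arm chosen by several users pays nobody in model $\mathbf M_1$, and pays one of them in model $\mathbf M_2$. Everything below holds in both models. Let $P_t$ be the set of arms that pay in slot $t$. It is independent of the rewards of that slot, so the regret is
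\begin{equation}\label{eq:regret}
\R(n)=\E\sum_{t=1}^n r_t,\qquad
r_t=\sum_{j\le M}\theta_j-\sum_{j\in P_t}\theta_j .
\end{equation}
Since $|P_t|\le M$, we have $r_t\ge0$.

We use one standard estimate. Whether a user observes $X_j(t)$ is decided before slot $t$. Its successive observations of arm $j$, continued by independent copies if they are finite in number, are therefore i.i.d.\ with mean $\theta_j$ (optional skipping~\cite{Doob}). By Hoeffding's inequality~\cite{Hoeffding}, the average $\bar X_{j,s}$ of the first $s$ of them satisfies
\begin{equation}\label{eq:hoeffding}
\Pr\{|\bar X_{j,s}-\theta_j|\ge a\}\le 2e^{-2sa^2}\qquad(a>0).
\end{equation}

\section{Selective Learning of the $K$-th Best Arm}\label{sec:kth}

Algorithm~\ref{alg:SL} is the policy of~\cite{GK}, written for an arbitrary sequence of target ranks $K_t\in\{1,\dots,N\}$, $t\ge1$. The constant sequence gives SL($K$). In each slot, $n_j$ and $\hat\theta_j$ denote the number and the average of the user's earlier observations of arm $j$. Ties may be broken by any rule that depends only on the past.

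\begin{algorithm}[ht]
\caption{Selective learning~\cite{GK} with target ranks $K_t$}\label{alg:SL}
\begin{algorithmic}[1]
\State In slots $1,\dots,N$, play each arm once.
\For{$t=N+1,N+2,\dots$}
\State $C_j\gets\sqrt{2\ln t/n_j}$ for every arm $j$;
\State $L_j\gets\hat\theta_j-C_j$ and $U_j\gets\hat\theta_j+C_j$;
\State $\xO\gets$ the $K_t$ arms with the largest $U_j$;
\State Play an arm of $\xO$ with the smallest $L_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix an arm $i$ and a number $d>0$. Under Algorithm~\ref{alg:SL}, the expected number of slots $t\le n$ in which $i$ is played and $|\theta_i-\theta_{K_t}|\ge d$ is at most
\[
b(n,d):=\frac{8\ln n}{d^2}+1+\frac1N .
\]
\end{theorem}

\begin{IEEEproof}
Call a slot $t>N$ \emph{good} if $L_j\le\theta_j\le U_j$ for all $j$, and \emph{bad} otherwise. Suppose that $i$ is played in a good slot $t$, and write $K=K_t$.

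The arms $1,\dots,K$ have upper bounds at least $\theta_K$, and $U_i$ is among the $K$ largest upper bounds, so $U_i\ge\theta_K$. The set $\xO$ has $K$ members, so it contains some $j\ge K$, and $L_i\le L_j\le\theta_j\le\theta_K$. Thus $[L_i,U_i]$ contains both $\theta_i$ and $\theta_K$. If these are at least $d$ apart, then $d\le 2C_i$, that is,
\begin{equation}\label{eq:key}
n_i\le\frac{8\ln t}{d^2}.
\end{equation}
The positive integer $n_i$ grows with each play of $i$, so at most $8\ln n/d^2$ good slots are counted. The initialization adds at most one slot.

It remains to bound the total number $B$ of bad slots. If $t$ is bad, then $|\bar X_{j,s}-\theta_j|>\sqrt{2\ln t/s}$ for some $j\le N$ and $s<t$. By~\eqref{eq:hoeffding}, each of these events has probability at most $2t^{-4}$. Hence
\begin{equation}\label{eq:bad}
\E B\le\sum_{t>N}\frac{2N}{t^{3}}\le\int_N^\infty\frac{2N}{x^{3}}\,dx=\frac1N .
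\end{equation}
\end{IEEEproof}

Taking $K_t=K$ and $d=\Delta_{K,i}$ gives~\eqref{eq:GK} with $1+1/N$ in place of $c$. The two single-user regrets defined in~\cite{GK} are bounded as follows.

\begin{corollary}
Let $S_t$ be the reward of SL($K$) in slot $t$. Then
\begin{align*}
\Bigl|n\theta_K-\sum_{t\le n}\E S_t\Bigr|
&\le\sum_{t\le n}|\theta_K-\E S_t|\\
&\le\sum_{i:\,\theta_i\ne\theta_K}\Delta_{K,i}\,b(n,\Delta_{K,i}).
\end{align*}
\end{corollary}

\begin{IEEEproof}
The triangle inequality gives the first step, and also $|\theta_K-\E S_t|\le\sum_i\Delta_{K,i}\Pr\{i\text{ is played at }t\}$. Sum over $t$ and apply Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Distributed Learning with Prioritization}\label{sec:DLP}

Under DLP, user $m$ runs Algorithm~\ref{alg:SL} with $K_t=m$. In~\cite{GK} the users stagger their initial plays; our bounds hold for any initial order.

We use the accounting of~\cite{GK}, in a form that applies whenever the users' targets in each slot are a permutation of $1,\dots,M$. A user with target $K$ who plays $i\ne K$ makes a \emph{miss onto $i$}. We charge this miss
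\begin{equation}\label{eq:charge}
\theta_K+\theta_i\,\mathbf 1\{i\le M\}.
\end{equation}
If an arm $j\le M$ does not pay, then the user aiming at it went elsewhere or another user came to it. Either way, $\theta_j$ appears in a charge. So $r_t$ is at most the total charge in slot $t$.

\begin{theorem}\label{thm:DLP}
For every $n$, the regret of DLP is at most
\begin{equation}\label{eq:DLP}
\sum_{m=1}^M\theta_m\Biggl(\,\sum_{\substack{i\le N\\ i\ne m}}b(n,\Delta_{m,i})
+\sum_{\substack{h\le M\\ h\ne m}}b(n,\Delta_{h,m})\Biggr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:main}, user $m$ misses onto $i$ at most $b(n,\Delta_{m,i})$ times in expectation. The two terms of~\eqref{eq:charge} give the two sums.
\end{IEEEproof}

This is~\cite[Theorem~2]{GK} with $1+1/N$ in place of $c$. For a fixed smallest gap, it is $O(MN\ln n)$.

\section{Distributed Learning with Fairness}\label{sec:DLF}

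For fair access, user $m$ takes the rotating target $K_t=((m+t)\bmod M)+1$. The policy DLF-Naive of~\cite{GK} keeps a separate copy of the learner for each rank. It thus consists of $M$ interleaved runs of DLP, each of length at most $\lceil n/M\rceil$. Its regret is at most $M$ times~\eqref{eq:DLP} evaluated at $\lceil n/M\rceil$, which gives~\cite[Theorem~3]{GK}.

Under DLF, each user runs a single copy of Algorithm~\ref{alg:SL} with its rotating targets. For $M=1$ this is DLP, and Theorem~\ref{thm:DLP} already implies both DLF bounds of~\cite{GK} for all $n$. So let $M\ge2$, and put
\[
\delta_i=\min\{\Delta_{m,i}: m\le M,\ m\ne i\},\qquad \delta=\min_i\delta_i .
\]
These are the gaps $\Delta_{\min,i}$ and $\Delta_{\min}$ of~\cite{GK}, where the restriction $m\ne i$ is implicit.

\begin{theorem}\label{thm:DLF}
For every $n$, the regret of DLF is at most
\[
M\theta_1\sum_{i\le N}b(n,\delta_i)+M\sum_{i\le M}\theta_i\,b(n,\delta_i).
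\]
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:main}, each user misses onto $i$ at most $b(n,\delta_i)$ times in expectation. Apply~\eqref{eq:charge} with $\theta_K\le\theta_1$.
\end{IEEEproof}

This implies~\cite[Theorem~4]{GK}, which has $M(M-1)$ in front of the second sum.

Theorem~5 of~\cite{GK} asserts that the $M$ best arms eventually contribute no logarithmic term. Specifically, it claims that
\begin{equation}\label{eq:claim}
\begin{split}
\R(n)\le{}& M\theta_1\sum_{i>M}\Bigl(\frac{8\ln n}{\delta_i^2}+c\Bigr)\\
&+M^2c\,\theta_1+M(M-1)c\sum_{i\le M}\theta_i
\end{split}
\end{equation}
whenever
\begin{equation}\label{eq:threshold}
\frac{n}{\ln n}\ge\frac{8(N+M)}{\delta^2}+cN+M .
\end{equation}
The argument there applies a lower bound on the counters at time $n$ to all earlier slots, and Section~\ref{sec:examples} shows that the assertion fails. Its underlying idea is sound, however: rotation samples each of the best arms at a linear rate, so misses onto them stop. (A similar idea is used for cascading bandits in~\cite{KK}.) To make it precise, define the following constants, which do not depend on $n$:
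\begin{gather*}
H=\sum_{j\le N}\frac{8}{\delta_j^2},\qquad n_0=M^2(H+N+1)^2,\\
D=\sum_{i\le M}(\theta_1+\theta_i)\,b(n_0,\delta_i).
\end{gather*}

\begin{theorem}\label{thm:large}
For every $n$, the regret of DLF satisfies
\begin{equation}\label{eq:large}
\R(n)\le M\theta_1\sum_{i>M}b(n,\delta_i)+MD .
\end{equation}
If $N>M$, put $\gamma=8\Delta_{1,2}(\Delta_{M,N}^{-2}-\Delta_{1,N}^{-2})>0$. For $\ln n\ge D/\gamma$, the term $MD$ can be deleted, and in particular~\eqref{eq:claim} holds.
\end{theorem}

\begin{IEEEproof}
Fix a user. Let $\tau\le n$ be its last good slot with a miss onto some arm $k\le M$. If there is no such slot, set $\tau=1$.

If there is one, then at least $\tau/M-1$ slots before $\tau$ have target $k$. Each is a play of $k$ or a miss onto another arm. By~\eqref{eq:key}, before $\tau$ there are at most $8\ln\tau/\delta_k^2$ plays of $k$, and at most $8\ln\tau/\delta_j^2$ misses onto each $j\ne k$ in good slots. The initialization and the bad slots add at most $N-1+B$ misses onto arms $j\ne k$. Hence
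\[
\tau/M\le H\ln\tau+N+B\le(H+N+B)\sqrt\tau .
\]
So $\sqrt\tau\le M(H+N+B)$, and this also holds when $\tau=1$. Jensen's inequality and~\eqref{eq:bad} give
\[
\E\ln\tau\le2\ln\E\sqrt\tau\le\ln n_0 .
\]

By~\eqref{eq:key} and the choice of $\tau$, the user misses onto an arm $i\le M$ at most $8\ln\tau/\delta_i^2+1+B$ times up to slot $n$. The mean of this quantity is at most $b(n_0,\delta_i)$, so these misses have total expected charge at most $D$. The misses onto an arm $i>M$ have expected charge at most $\theta_1b(n,\delta_i)$. Summing over the users proves~\eqref{eq:large}.

Now let $N>M$. A miss onto arm $N$ is charged at most $\theta_2$ unless the target is $1$. By Theorem~\ref{thm:main}, one user's misses onto $N$ have expected charge at most
\[
\theta_2\,b(n,\delta_N)+\Delta_{1,2}\,b(n,\Delta_{1,N})
=\theta_1b(n,\delta_N)-\gamma\ln n ,
\]
where we used $\delta_N=\Delta_{M,N}$. The saving cancels $D$ once $\gamma\ln n\ge D$.
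\end{IEEEproof}

Thus the coefficient of $\ln n$ is $O(M(N-M))$ for a fixed smallest gap, as claimed in~\cite{GK}, and the regret is bounded when $N=M$. Only upper bounds concern us here. For the scope of the lower bound invoked in~\cite{GK}, see~\cite[Section~3.3]{BP}.

\section{Counterexamples}\label{sec:examples}

We show that~\eqref{eq:claim} requires both the exclusion of $N=M$ and a change of threshold. The rewards in both examples are deterministic, so the plays can be followed by hand.

\begin{proposition}
Let $M=3$. For $N=3$, there is an instance in which~\eqref{eq:claim} fails for all $n\ge1000$. For $N=4$, there is an instance in which it fails for some $n$ satisfying~\eqref{eq:threshold}.
\end{proposition}

\begin{IEEEproof}
Take an integer $T>16$ and put $\epsilon=T^{-2}$. Let arms $1,2,3$ have the constant values $1$, $1-\epsilon$, $1-2\epsilon$. We follow the slots $t\le T$. Two arms with different counters have radii $C_j$ that differ by at least $\frac12T^{-3/2}>2\epsilon$. So among these three arms, one with a smaller counter has both a larger $U_j$ and a smaller $L_j$. Arms with equal counters are ordered by their means.

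\emph{Three arms.} Every user always plays an arm with the smallest counter. From slot $4$ on, play therefore proceeds in blocks of three slots, each starting with equal counters. In every block the three users behave as follows.
\begin{center}
\begin{tabular}{c|c}
successive targets & arms played\\ \hline
$1,2,3$ & $1,3,2$\\
$2,3,1$ & $2,3,1$\\
$3,1,2$ & $3,1,2$
\end{tabular}
\end{center}
For example, in the second slot of the first row, $\xO=\{2,3\}$ and $L_3<L_2$. Arm $2$ is unused in the second slot and arm $3$ in the third, so each block adds more than $1$ to the regret. With $T=1000$ we get $\R(n)\ge332$ for all $n\ge1000$. The right side of~\eqref{eq:claim} is at most $27c<205$.

\emph{Four arms.} Add an arm of constant value $0$, and take $T=\lfloor e^{q/2}\rfloor$ for a large integer $q$. Note that $U_j\ge1-2\epsilon+T^{-1/2}>1$ for $j\le3$.

We check by induction that a user's counters $n_1,n_2,n_3$ stay within one of each other. If $4\notin\xO$, the user chooses as before. If $4\in\xO$, then some $j\le3$ is left out of $\xO$, so
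\[
C_4=U_4\ge U_j>\max(1,C_j).
\]
Then $n_4<n_j$, so $n_4\le\min(n_1,n_2,n_3)$. Hence $L_4$ is the smallest lower bound and arm $4$ is played, which completes the induction. The display also shows that arm $4$ is played only when $n_4<2\ln t\le q$. Thus $n_4$ never exceeds $q$.

For $0.8T\le t\le T$ and large $q$, we have $2\ln t\ge q-\frac12$, and $U_j\le1+O(\sqrt{q/T})$ for $j\le3$. If $n_4\le q-1$ in such a slot, then $U_4\ge\sqrt{1+1/(2q)}$ is the largest upper bound, and arm $4$ is played. Consequently every user has $n_4=q$ throughout $[0.9T,T]$ and does not play arm $4$ there.

In that range the users' blocks are aligned, since they start when $3$ divides $t-1-q$. The table applies, and $\R(n)\ge T/30-2$ for all $n\ge T$. For large $q$, the value $n=T^5$ satisfies~\eqref{eq:threshold}, because $\delta=T^{-2}$. At this $n$ the right side of~\eqref{eq:claim} is only $O(\ln T)$, because $\delta_4>1/2$.
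\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Whenever its confidence intervals are valid, SL($K$) plays an arm whose interval contains the target mean. This fact and one union bound prove the main theorem of~\cite{GK}, for fixed and changing ranks alike. The uniform regret bounds for prioritized and fair access follow by charging each miss. One further count gives the $O(M(N-M)\ln n)$ bound for fair access, with a corrected range of validity. We have not tried to optimize that range.

\end{document}
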